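\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tP}{\widetilde{P}}

\title{An Elementary Proof of the Leapfrog Theorem for Pursuit-Evasion in a Polygonal Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the turn-based lion and man game, pursuers and an evader take steps of length at most $1$ in a polygon with polygonal obstacles. All positions are known, and a pursuer must land exactly on the evader. The Leapfrog Theorem of Ames et al.\ concerns environments built from a simply connected subregion in finitely many stages. If the part added at each stage has simply connected components, and each stage retracts onto the previous one without increasing distances, then two pursuers win in finite time.

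We give a short, self-contained proof. The original argument quotes the theorem that one pursuer wins in a simple polygon. Ours quotes no result about pursuit, and uses neither the structure of shortest paths nor CAT(0) geometry. Its only computation is one quadratic identity in the plane.
\end{abstract}

\section{Introduction}

We consider the \emph{lion and man game} in a polygonal environment $P$: a connected set obtained from a closed polygon by deleting finitely many open polygonal obstacles. For $A\subset P$, let $d_A(x,y)$ be the infimum of the lengths of the paths from $x$ to $y$ in $A$. The pursuers take their places, the evader takes his, and the two sides then alternate turns, pursuers first. On a turn, every player of the moving side may travel a distance of at most $1$ in $P$. Everyone sees all positions. The environment is \emph{two-pursuer-win} if two cooperating pursuers can ensure that one of them moves onto the evader after finitely many turns.

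The game goes back to Rado \cite{littlewood}. For turn-based play in a quadrant, Sgall \cite{sgall} analyzed \emph{lion's strategy}, in which the pursuer stays between the evader and a fixed center; see also \cite{KR}. Isler, Kannan and Khanna \cite{IKK} adapted it to show that one pursuer wins in a simple polygon, and Beveridge and Cai \cite{BC} extended it to compact CAT(0) spaces. With obstacles, three pursuers always suffice and are sometimes needed \cite{BKIS}, just as in planar graphs \cite{AF}.

Ames, Beveridge, Carlson, Djang, Isler, Ragain and Savage \cite{leapfrog} found a general condition under which two pursuers are enough. For $B\subset A$, a \emph{projection} is a map $\pi:A\to B$ that fixes each point of $B$ and satisfies $d_B(\pi(x),\pi(y))\le d_A(x,y)$ for all $x,y\in A$.

\begin{theorem}[Leapfrog Theorem \cite{leapfrog}]\label{thm:main}
Let $Q_0\subset Q_1\subset\dots\subset Q_k=P$ be subregions of a polygonal environment such that, for $0\le i<k$,
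\begin{enumerate}
\item[(L1)] $Q_0$ is simply connected;
\item[(L2)] there is a projection $\pi_i:Q_{i+1}\to Q_i$;
\item[(L3)] $Q_{i+1}\setminus Q_i$ has finitely many components, each simply connected;
\item[(L4)] $Q_{i+1}$ meets more obstacles than $Q_i$ does.
\end{enumerate}
Then $P$ is two-pursuer-win.
\end{theorem}

Our purpose is to give a simpler proof. It does not use (L4) or the finiteness in (L3), and it does not require the $Q_i$ to be polygonal.

The geometric difficulty lies in clearing a simply connected region with one pursuer. At this point \cite{leapfrog} quotes \cite{IKK}, where the pursuer follows the shortest path from a center to the evader as it bends around the vertices of the polygon. The shortest alternative we know \cite{BC} combines Sgall's planar analysis, comparison triangles, and the theorem that a simply connected planar domain is CAT(0).

We work in one convex set at a time instead. We measure the progress of the planar lion by the \emph{product} of the two players' distances from the center. A single identity then shows both that the lion wins and that he keeps guarding the door through which he entered. It follows that attaching a convex room never calls for another pursuer, and a simply connected region unfolds into a finite tree of such rooms. The unfolding also handles a component of $Q_{i+1}\setminus Q_i$ whose closure is not simply connected, such as a slit annulus, to which the theorem for simple polygons does not directly apply. Finally, an induction on $i$ replaces the compatibility analysis of projections and the discussion of crossings between components in \cite{leapfrog}.

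Several ingredients are borrowed. Guarding by projection and the exchange of roles between the pursuers come from \cite{AF,BKIS,leapfrog}. The lion's move is Sgall's, and a distant center is used to pass from guarding a segment to lion's strategy in the one-obstacle part of \cite{leapfrog}. Our guarded disc is an Apollonius disc, a classical tool in pursuit \cite{isaacs}; see \cite{IK} for a recent use with positive capture radius. Projecting an imaginary pursuer is standard, as in \cite[Lemma~1]{IMW}. Attaching rooms imitates the dismantling of cop-win graphs \cite{NW,quilliot}, which was applied to a visibility game in polygons in \cite{LSV}. Lifting a convex decomposition to the universal cover is familiar from \cite{HS}. The last induction follows the proof of the cop number bound $c(G)\le\max\{c(H),c(G-H)+1\}$ for a retract $H$ of a graph $G$ \cite{BI}. Our contribution is the product argument of Lemma~\ref{lem:lion} and the reduction of the theorem to it.

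Section~\ref{sec:lion} treats pursuit in a convex set. Section~\ref{sec:proj} covers guarding and gluing, Section~\ref{sec:clear} clears a simply connected region, and Section~\ref{sec:leap} proves Theorem~\ref{thm:main}. Section~\ref{sec:conc} comments on the capture time.

\section{Lion's strategy}\label{sec:lion}

The pursuers will chase images of the evader as well as the evader himself. A \emph{target in $A$} is a point that, between consecutive pursuer turns, travels along a path in $A$ of length at most $1$. The pursuers see this path, and they \emph{catch} the target if one of them moves onto it after finitely many turns. The evader becomes a target in $P$ once we assign a shortest path to each of his moves.

We use two standard facts about the map $\rho$ sending each point of the plane to its nearest point in a nonempty compact convex set $C$. It does not increase distances, and
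\begin{equation}\label{eq:obtuse}
|x-\rho(e)|<|x-e|\qquad\text{for }x\in C,\ e\notin C.
\end{equation}
Both follow from $\langle x-\rho(e),\,e-\rho(e)\rangle\le0$ for $x\in C$.

\begin{lemma}\label{lem:lion}
Let $T\subset\R^2$ be compact and convex, and let $F\subset T$ be compact. Suppose that a pursuer is at $p\in T$, that a target in $T$ is at $e$ and about to move, and that $|x-p|<|x-e|$ for all $x\in F$. Then the pursuer can catch the target without leaving $T$, in such a way that $|x-p|\le|x-e|$ for all $x\in F$ after each of his turns.
\end{lemma}

\begin{proof}
We may let the pursuer use the whole plane. Indeed, replacing his position by its nearest point in $T$ increases neither his step lengths nor his distance to any point of $T$.

By compactness, there is $\lambda\in(0,1)$ with $|x-p|^2\le\lambda|x-e|^2$ for all $x\in F$. Choose the origin, once and for all, so that $p=\lambda e$. Expanding both sides verifies the identity
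\begin{equation}\label{eq:id}
|\mu x-\lambda e|^2=\lambda\mu\,|x-e|^2+(\mu-\lambda)\bigl(\mu|x|^2-\lambda|e|^2\bigr).
\end{equation}
Put $\Phi=\lambda|e|^2=|p|\,|e|$. Taking $\mu=1$ gives
\begin{equation}\label{eq:disc}
|x-p|^2\le\lambda|x-e|^2\quad\Longleftrightarrow\quad|x|^2\le\Phi .
\end{equation}
In particular, $F$ lies in the disc $|x|^2\le\Phi$.

Let the target move to $e'$. If $|e'-p|\le1$, the pursuer catches it. Otherwise, since $|\lambda e'-p|\le\lambda<1$, there is $\mu\in(\lambda,1)$ with $|\mu e'-p|=1$. The pursuer moves to $\mu e'$, and $\Phi$ becomes $\Phi'=\mu|e'|^2$. Taking $x=e'$ in \eqref{eq:id} gives
\[
(\mu-\lambda)(\Phi'-\Phi)\ge1-\lambda\mu>\mu-\lambda,
\]
so $\Phi'>\Phi+1$. He now repeats this with $(\mu,e')$ in place of $(\lambda,e)$. The disc only grows, so \eqref{eq:disc} yields the required inequality on $F$ after each turn. As $\Phi\le\max_{x\in T}|x|^2$, the chase ends.
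\end{proof}

\section{Projections and guarding}\label{sec:proj}

A projection $\pi:A\to B$ carries each path of finite length in $A$ to a path in $B$ that is no longer. Hence, if $e$ is a target in $A$, then $\pi(e)$ is a target in $B$.

\begin{lemma}[Guarding]\label{lem:guard}
Let $\pi:A\to B$ be a projection and let $e$ be a target in $A$. A pursuer who has just caught $\pi(e)$ can play so as to catch $e$ if it ever touches $B$.
\end{lemma}

\begin{proof}
If $e\in B$, it is already caught. Otherwise the pursuer answers each move by following its image under $\pi$. When a move passes through a point $x\in B$, he follows the image as far as $\pi(x)=x$, and then follows the rest of the move itself. This route has length at most $1$.
\end{proof}

Let $\tP$ be the universal cover of $P$. We give a path in $\tP$ the length of its image in $P$, so that targets and projections make sense in $\tP$. A \emph{piece} is a lift to $\tP$ of a compact convex subset of $P$, with the Euclidean geometry of that subset. Every path in $\tP$ between two points $x,y$ of a piece has length at least $|x-y|$, because its image does.

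\begin{lemma}[Gluing]\label{lem:glue}
Let $T_0,\dots,T_m$ be pieces such that $T_0$ is a point and each later piece meets the union of its predecessors in a nonempty convex set. Then one pursuer starting at $T_0$ can catch any target in $T_0\cup\dots\cup T_m$.
\end{lemma}

\begin{proof}
We induct on $m$, the case $m=0$ being trivial. Put $Y=T_0\cup\dots\cup T_{m-1}$, $T=T_m$ and $F=Y\cap T$. A path in $Y\cup T$ can enter or leave $T$ only through $F$. Let $\pi:Y\cup T\to Y$ fix $Y$ and send each point of $T$ to its nearest point in $F$. This is a projection. Indeed, if $a,b$ are the first and last points of a path that lie in $T$, then the portion between them can be replaced by the segment from $\pi(a)$ to $\pi(b)$, which lies in $F$ and is no longer.

By induction, the pursuer catches $\pi(e)$. If $e\in Y$ at that moment, we are done. Otherwise $e\in T\setminus F$, and Lemma~\ref{lem:lion} applies by \eqref{eq:obtuse}. The pursuer follows that strategy while the target avoids $F$. If it does so forever, it stays in $T$ and is caught. If a move passes through $x\in F$, then $|x-p|\le|x-e|$ held before that move. So the pursuer catches the target by going straight to $x$ and following the rest of the move.
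\end{proof}

\section{Simply connected regions}\label{sec:clear}

We now show that a target which cannot circle an obstacle is confined to a finite tree of pieces. Intervals may be open, closed, half-open or single points.

\begin{lemma}[Clearing]\label{lem:clear}
Let $S\subset P$. Suppose that every loop in $S$ is contractible in $P$, and that $S$ meets each segment contained in $P$ in a finite union of intervals. Then one pursuer moving in $P$, from any starting point, can catch any target in $S$.
\end{lemma}

\begin{proof}
Draw the vertical line through each vertex of $P$. Call the components of the intersection of $P$ with these lines \emph{walls}, and the closures of the components of the rest of $P$ \emph{rooms}. There are finitely many of each. A room is a possibly degenerate trapezoid. Its left and right sides each lie in a wall, and it meets other rooms and walls only in these two sides. Let $G$ be the graph whose nodes are the lifts of rooms and walls to $\tP$, each room being joined to its two walls. This graph is connected and locally finite. It is a tree, since a cycle would give a loop crossing some room exactly once, and $\tP$ is simply connected. (Such a loop has degree $\pm1$ under the map $\tP\to\R/\mathbb{Z}$ that increases linearly from $0$ to $1$ across that room and is $0$ elsewhere.)

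Lift the starting points of both players, and consider all paths in $S$ from the target's starting point. The intersection of $S$ with the walls of $P$ consists of finitely many intervals. If two of our paths end in the same interval, then together with a segment of that interval they form a loop in $S$. This loop lifts to a loop, so the lifts of the two paths end in the same lifted wall. The lifted target can therefore reach only finitely many walls, and hence only finitely many nodes of $G$.

Choose a finite subtree of $G$ containing all these nodes and a node $T_1$ that contains the pursuer's lifted position $T_0$. List its nodes as $T_1,\dots,T_m$ in order of distance from $T_1$. For $j\ge2$, the piece $T_j$ meets the union of its predecessors exactly where it meets its parent, namely in one side of a room. By Lemma~\ref{lem:glue}, a pursuer starting at $T_0$ catches the lifted target. Our pursuer plays the images of those moves in $P$.
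\end{proof}

\section{The leapfrog strategy}\label{sec:leap}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $S_0=Q_0$ and $S_{i+1}=Q_{i+1}\setminus Q_i$. We first check that Lemma~\ref{lem:clear} applies to these sets. Their loops are contractible by (L1) and (L3). Composing the maps in (L2) gives a projection $P\to Q_i$. It sends a segment in $P$ with both ends in $Q_i$ to a path in $Q_i$ with the same ends and no greater length, which must be the segment itself. Thus $Q_i$ meets each segment in $P$ in at most one interval, and $S_i$ meets it in at most two.

We claim that two pursuers, starting anywhere in $P$, can catch any target in $Q_i$. For $i=0$ this is Lemma~\ref{lem:clear}. Assume the claim for $i$, and let $e$ be a target in $Q_{i+1}$. The pursuers first catch the target $\pi_i(e)$ in $Q_i$. Whoever catches it then guards $Q_i$ by Lemma~\ref{lem:guard}, while the other plays the strategy of Lemma~\ref{lem:clear} for $S_{i+1}$. If $e$ ever touches $Q_i$, the guard catches it. If not, it is a target in $S_{i+1}$, and the other pursuer catches it. This proves the claim, and the case $i=k$ is the theorem.
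\end{proof}

\section{Conclusion}\label{sec:conc}

The proof uses only the projections in (L2) and the fact that loops in $Q_0$ and in each $Q_{i+1}\setminus Q_i$ are contractible in $P$. Under these hypotheses, two pursuers win from every starting position.

Theorem~\ref{thm:main} asserts capture in finite time, and that is what we have proved. Separately from the theorem, \cite{leapfrog} states an estimate for the capture time, which we do not reprove. In Lemma~\ref{lem:glue} the lion's center may be very distant when the target is close to $F$, so our count of turns depends on the evader's play. It would be interesting to find an equally elementary argument that also gives a bound depending only on the environment.

\end{document}
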